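\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HE}{\mathbf{HE}}
\newcommand{\Bet}{\mathcal{B}\mathit{et}\,}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\hh}{\mid}
\newcommand{\best}{\mathrm{best}}
\newcommand{\bd}{{b\downarrow}}

\title{Dyadic Obligations: Short Proofs of Cut-Elimination and Small Countermodels for System E}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cut-Elimination and Small Countermodels for System E}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ciabattoni, Olivetti and Parent proved that their hypersequent calculus for \AA qvist's logic $\E$ admits cut-elimination, and that validity in $\E$ is in co-NP, with countermodels of polynomial size. We give short, self-contained proofs of both results. The first is proved semantically, for arbitrary hypersequents, by one maximality argument. For the second we restrict a given countermodel and add loops to it. A non-valid formula of $\E$ with $m$ modal subformulas then fails in a model with at most $(m+1)^2$ worlds. This bound is optimal up to a constant factor.
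\end{abstract}

\section{Introduction}

Dyadic deontic logic studies obligations that depend on circumstances. In the preference-based semantics of Hansson~\cite{Han}, worlds are compared by a betterness relation, and $\bigcirc(B/A)$ says that $B$ holds in the best $A$-worlds. \AA qvist's system $\E$~\cite{Aqv} is the logic obtained when nothing is assumed about this relation~\cite{Par}.

Ciabattoni, Olivetti and Parent~\cite{COP} introduced a hypersequent calculus $\HE$ for $\E$, whose rules use an auxiliary modality $\Bet$ (``in all better worlds''). Calculi for stronger systems followed in~\cite{COPRR,CT}. The main result of~\cite{COP} has two parts:
\begin{enumerate}
\item[(i)] cut can be eliminated from $\HE$;
\item[(ii)] validity in $\E$ is in co-NP, and non-valid formulas have countermodels of polynomial size.
\end{enumerate}
There, (i) is obtained by transforming proofs, through four lemmas and a double induction. For (ii) a second calculus $\HE^+$ is introduced, the size of its derivations is estimated, and a model is read off a failed branch. This also gives a semantic proof of cut-free completeness for formulas without $\Bet$. Rozplokhas~\cite{Roz} later proved (ii) without a calculus, with a quadratic bound, by assembling a model from blocks of copied worlds. (The earlier small models of~\cite{FH} rely on transitivity and smoothness, which $\E$ lacks.)

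The present paper gives shorter proofs of (i) and (ii), independent of each other. They rest on the following two observations.
\begin{itemize}
\item All five connectives have the same kind of falsity condition: a formula is false when a certain sequent is refuted at a suitable world. The truth lemma thus has a single induction step, which covers $\Bet$ too. We apply it to a maximal unprovable hypersequent of $\HE$ itself. This proves (i) for all hypersequents, with $\Bet$ nested at will. No cut reductions, invertibility lemma, second calculus or termination argument are needed.
\item A world that is better than itself is never best, so it cannot violate an obligation. To prove (ii) we select the same falsifying worlds, and the same worlds above them, as~\cite{Roz}. Putting loops on the latter then finishes the construction. The third selection in~\cite{Roz} (the ``clouds''), the copying of worlds and the compatibility conditions between blocks are all replaced by one identity, equation~(\ref{eq:best}) below.
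\end{itemize}

Proving cut admissibility with maximal unprovable hypersequents is an established method; see Lahav~\cite{Lah} and Rooduijn~\cite{Roo}. Our uniform notation is in the spirit of Smullyan's treatment of Hintikka sets~\cite{Smu}, and our two saturation conditions condense the eleven of~\cite{COP}. Unlike the proof of (i) in~\cite{COP}, ours uses the semantics and does not rewrite a given derivation step by step. A cut-free proof can nevertheless be computed. We show this in Sect.~\ref{sec:search}, where we also recover the soundness, completeness and termination of $\HE^+$.

\section{System $\E$}

We first fix the language and its semantics.

\begin{definition}
The language $\caL$ of $\E$ is given by
\[ A ::= p \mid \neg A \mid A\to A \mid \Box A \mid \bigcirc(A/A), \]
where $p$ ranges over atoms. The language $\caL^+$ has in addition the unary connective $\Bet$. We call $\neg A$ and $A\to B$ \emph{Boolean} formulas, and $\Box A$ and $\bigcirc(B/A)$ \emph{global} formulas. The connectives $\wedge,\vee,\leftrightarrow$ are abbreviations.
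\end{definition}

\begin{definition}
A \emph{model} $M=(W,\succ,V)$ consists of a non-empty set $W$ of worlds, an arbitrary binary relation $\succ$ on $W$ (``better than''), and a set $V(x)$ of atoms true at each world $x$. Boolean formulas are evaluated classically, and
\begin{itemize}
\item $\Box A$ is true at $x$ iff $A$ is true at every world;
\item $\Bet A$ is true at $x$ iff $A$ is true at every $y\succ x$;
\item $\bigcirc(B/A)$ is true at $x$ iff $B$ is true at every world of $\best_M(A)$.
\end{itemize}
Here $\best_M(A)$ is the set of $A$-worlds $y$ such that there is no $A$-world $z\succ y$. A formula is \emph{valid} if it is true at all worlds of all models.
\end{definition}

Thus $\best_M(A)$ consists of the worlds where both $A$ and $\Bet\neg A$ are true. A global formula has the same truth value at all worlds of a model.

As a Hilbert system, $\E$ extends S5 for $\Box$, with modus ponens and necessitation, by the schemas
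\[
\begin{array}{l@{\qquad}l}
\bigcirc(B\to C/A)\to(\bigcirc(B/A)\to\bigcirc(C/A)), & \bigcirc(A/A),\\
\bigcirc(C/A\wedge B)\to\bigcirc(B\to C/A), & \Box A\to\bigcirc(A/B),\\
\Box(A\leftrightarrow B)\to(\bigcirc(C/A)\leftrightarrow\bigcirc(C/B)), & \bigcirc(B/A)\to\Box{\bigcirc}(B/A).
\end{array}
\]
Its theorems are exactly the valid formulas of $\caL$ (Parent~\cite{Par}; see \cite[Sect.~2]{COP} for the present formulation). This fact only serves to read ``valid'' as ``theorem of $\E$''. None of our proofs uses it.

\section{Cut-free completeness of the calculus for $\E$}

A \emph{sequent} $\Gamma\seq\Delta$ is a pair of finite multisets of $\caL^+$ formulas. A \emph{hypersequent}~\cite{Avr} is a finite non-empty multiset of sequents, its \emph{components}. A world \emph{refutes} $\Gamma\seq\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false. A model \emph{refutes} a hypersequent if each component is refuted by some world. A hypersequent with components $\Gamma_i\seq\Delta_i$ is \emph{valid} if no model refutes it, that is, if $\bigvee_i\Box(\bigwedge\Gamma_i\to\bigvee\Delta_i)$ is valid.

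To each compound formula $F$ we assign a sequent $\sigma(F)$ and, given a world $x$ of a model, a set of worlds $R_F(x)$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|@{\quad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
F & \neg A & A\to B & \Box A & \bigcirc(B/A) & \Bet A\\ \hline
\sigma(F) & A\seq{} & A\seq B & {}\seq A & A,\Bet\neg A\seq B & {}\seq A\\
R_F(x)\; & \{x\} & \{x\} & W & W & \{y : y\succ x\}
\end{array}
\]
All five truth conditions now read
\begin{equation}\label{eq:truth}
F \text{ is false at } x \quad\text{iff}\quad \text{some } y\in R_F(x) \text{ refutes } \sigma(F).
\end{equation}
The \emph{weight} of a formula is its number of connectives, with $\bigcirc$ counted three times. The formulas in $\sigma(F)$ have smaller weight than $F$.

The rules can be stated in the same notation. Let $\Gamma^g$ consist of the global formulas of $\Gamma$, and let $\Gamma^\bd=\{A:\Bet A\in\Gamma\}$.

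\begin{definition}
The calculus $\HE$ has the axioms $G\hh\Gamma,p\seq\Delta,p$, weakening and contraction of formulas and of components, and the rules below. In them $\sigma(F)$ is $P\seq Q$, and the context $G$ may be empty.
\[
\frac{\{G\hh\Gamma,F\seq\Delta,A\}_{A\in P}\qquad \{G\hh\Gamma,F,B\seq\Delta\}_{B\in Q}}{G\hh\Gamma,F\seq\Delta}\;(L),\ F\text{ Boolean or global}
\]
\[
\frac{G\hh\Gamma,P\seq\Delta,F,Q}{G\hh\Gamma\seq\Delta,F}\;(R),\ F\text{ Boolean}
\qquad
\frac{G\hh\Gamma^g,P\seq Q}{G\hh\Gamma\seq\Delta,F}\;(R),\ F\text{ global}
\]
\[
\frac{G\hh\Gamma^g,\Gamma^\bd\seq A}{G\hh\Gamma\seq\Delta,F}\;(R),\ F=\Bet A
\qquad
\frac{G\hh\Gamma^g,\Sigma\seq\Pi}{G\hh\Gamma\seq{}\hh\Sigma\seq\Pi}\;(s5')
\]
The cut rule, which is not part of $\HE$, is
\[
\frac{G\hh\Gamma,A\seq\Delta\qquad G'\hh\Sigma\seq\Pi,A}{G\hh G'\hh\Gamma,\Sigma\seq\Delta,\Pi}\;(cut).
\]
\end{definition}

This is the calculus of~\cite{COP}, where $(s5')$ is adapted from~\cite{Kur}. The only difference is that our Boolean rules repeat the principal formula. They are interderivable with the usual ones by weakening and contraction.

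\begin{theorem}[Soundness]\label{th:sound}
Every hypersequent provable in $\HE$ with cut is valid.
\end{theorem}
\begin{proof}
No model refutes an axiom. We check that a model refuting the conclusion of a rule refutes one of its premises. This is clear for weakening and contraction. For $(s5')$, the formulas of $\Gamma^g$ are true at some world, hence at the world refuting $\Sigma\seq\Pi$. For the other rules, let $x$ refute the displayed component of the conclusion.

For $(cut)$, choose the premise according to the truth value of $A$ at $x$. For $(L)$, $F$ is true at $x$ and $x\in R_F(x)$. By~(\ref{eq:truth}), some $A\in P$ is false at $x$ or some $B\in Q$ is true at $x$. For $(R)$, by~(\ref{eq:truth}) some $y\in R_F(x)$ refutes $\sigma(F)$. This world refutes the displayed component of the premise: it makes $\Gamma^g$ true, it equals $x$ if $F$ is Boolean, and it makes $\Gamma^\bd$ true if $F=\Bet A$. \qed
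\end{proof}

\subsection*{Cut-elimination}

\paragraph{Proof idea:}
We enlarge an unprovable hypersequent as far as possible and take its largest components as worlds. Each rule, read upwards, then supplies a condition needed for the truth lemma.

\medskip
Repetitions affect neither refutation nor provability in $\HE$, so we identify sequents that differ only by repeated formulas. We write a sequent $x$ as $\Gamma_x\seq\Delta_x$. A sequent $y$ \emph{includes} $x$ if $\Gamma_x\subseteq\Gamma_y$ and $\Delta_x\subseteq\Delta_y$. Two sequents \emph{clash} if some formula is on the left of one and on the right of the other.

A non-empty set $W$ of sequents determines a model $M_W=(W,\succ,V)$, where
\[ V(x)=\{p: p\in\Gamma_x\},\qquad y\succ x \ \text{ iff }\ \Gamma_x^\bd\subseteq\Gamma_y. \]
In the next definition, $R_F(x)$ is taken in this model.

\begin{definition}[Saturation]
$W$ is \emph{saturated} if none of its members has the same atom on both sides and, for all $x\in W$ and all compound $F$:
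\begin{description}
\item[$(L)_S$] if $F\in\Gamma_x$, then every $y\in R_F(x)$ clashes with $\sigma(F)$;
\item[$(R)_S$] if $F\in\Delta_x$, then some $y\in R_F(x)$ includes $\sigma(F)$.
\end{description}
\end{definition}
For $F=\Bet A$, condition $(L)_S$ always holds, by the definition of $\succ$.

\begin{lemma}\label{lem:truth}
If $W$ is saturated, then each world $x$ of $M_W$ refutes $\Gamma_x\seq\Delta_x$.
\end{lemma}
\begin{proof}
We show by induction on the weight of $F$ that, for all $x$, $F$ is true at $x$ if $F\in\Gamma_x$ and false at $x$ if $F\in\Delta_x$. For atoms this holds by the choice of $V$, since no atom is on both sides. Let $F$ be compound. By the induction hypothesis, a world that includes $\sigma(F)$ refutes it, and a world that clashes with $\sigma(F)$ does not. The claim follows from $(L)_S$, $(R)_S$ and~(\ref{eq:truth}). \qed
\end{proof}

Given a hypersequent $H$, let $S$ be the least set containing the formulas of $H$ and, with each compound $F$, the formulas of $\sigma(F)$. It is finite: it consists of the subformulas of $H$, together with $\neg A$ and $\Bet\neg A$ for each subformula $\bigcirc(B/A)$. An \emph{$S$-sequent} is a sequent made of formulas of $S$. There are finitely many of them.

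\begin{theorem}[Completeness]\label{th:complete}
Every valid hypersequent is provable in $\HE$.
\end{theorem}
\begin{proof}
Let $H$ be unprovable. Extend its set of components to a maximal set $G$ of $S$-sequents that is unprovable as a hypersequent. For $(L)$, $(R)$, $(s5')$ and weakening of formulas, we have:
\begin{quote}
$(*)$ If the displayed components of the conclusion belong to $G$, then so does the displayed component of some premise.
\end{quote}
Indeed, take $G$ as the context of the rule. The displayed components of the premises are $S$-sequents. If none belonged to $G$, all premises would be provable by maximality. Then the conclusion would be provable, and it contracts to $G$.

Let $W$ consist of the members of $G$ that are maximal under inclusion. Every member of $G$ is included in a member of $W$. So, by Lemma~\ref{lem:truth}, $M_W$ refutes $H$ provided $W$ is saturated. No member of $W$ has an atom on both sides, as $G$ is not an axiom. Let $x\in W$.

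\smallskip\noindent
$(R)_S$. Let $F\in\Delta_x$ be compound. By $(*)$ for the rule $(R)$ with conclusion $x$, some $y\in W$ includes the displayed component of the premise. In particular $y$ includes $\sigma(F)$. If $F$ is Boolean, then $y$ includes $x$, so $y=x$. If $F=\Bet A$, then $\Gamma_x^\bd\subseteq\Gamma_y$, so $y\succ x$. If $F$ is global, then $R_F(x)=W$. In each case $y\in R_F(x)$.

\smallskip\noindent
$(L)_S$. Let $F\in\Gamma_x$ be Boolean or global, and let $y\in R_F(x)$. We claim that $F\in\Gamma_y$. If $F$ is Boolean, then $y=x$. If $F$ is global, $(*)$ for weakening puts $\Gamma_x\seq{}$ in $G$, and then $(*)$ for $(s5')$ puts $\Gamma_x^g,\Gamma_y\seq\Delta_y$ in $G$. This sequent includes $y$, so it equals $y$, and the claim follows. Now apply $(*)$ to the rule $(L)$ for $F$ with conclusion $y$. The resulting member of $G$ again includes $y$, so it equals $y$. Since it clashes with $\sigma(F)$, so does $y$. \qed
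\end{proof}

\begin{corollary}[Cut-elimination]\label{cor:cut}
Every hypersequent provable in $\HE$ with cut is provable in $\HE$ without cut.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:sound} and~\ref{th:complete}. \qed
\end{proof}

By inspection of the rules, a cut-free proof of $H$ contains only formulas of $S$. This is the subformula property of~\cite{COP}.

\section{Proof search and countermodels for $\E$}\label{sec:search}

We first show that Lemma~\ref{lem:truth} also yields the decision procedure of~\cite{COP}, now for arbitrary hypersequents. This is not needed for the complexity bound, which is proved afterwards directly from the semantics.

\begin{definition}
The calculus $\HE^+$ of~\cite{COP} has the axioms of $\HE$ and no structural rules. Its rules, read upwards, act on a compound formula $F$ in a component $x$. Let $\sigma(F)$ be $P\seq Q$.
\begin{itemize}
\item \emph{Left rules} ($F\in\Gamma_x$, Boolean or global). Let $y$ be $x$ if $F$ is Boolean, and any component if $F$ is global. There is one premise for each $A\in P$, adding $A$ to $\Delta_y$, and one for each $B\in Q$, adding $B$ to $\Gamma_y$.
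\item \emph{Right rules} ($F\in\Delta_x$). If $F$ is Boolean, add $P$ to $\Gamma_x$ and $Q$ to $\Delta_x$. If $F$ is global, create the component $\sigma(F)$. If $F=\Bet A$, create the component $\Gamma_x^\bd\seq A$.
\end{itemize}
\end{definition}

To search for a proof of $H$, start from the root $H$. While some leaf is neither an axiom nor saturated, choose a violation of $(L)_S$ or $(R)_S$ in it and apply the corresponding rule.

\begin{theorem}\label{th:search}
For every hypersequent $H$, the search terminates, whatever choices are made. If all leaves are axioms, the resulting $\HE^+$ proof translates effectively into a cut-free $\HE$ proof of $H$. Otherwise some leaf $K$ is saturated, and $M_K$ refutes $H$.
\end{theorem}
\begin{proof}
Along a branch, components only grow and remain $S$-sequents. Since each step repairs a violation, a step that enlarges a component adds a formula not yet on that side. This happens at most $2|S|$ times per component. A component $s$ is created only when no component includes $s$. (For $F=\Bet A$, such a component would be better than $x$ and include $\sigma(F)$.) Hence each $S$-sequent is created at most once on a branch, and the search terminates. If a leaf $K$ is saturated, then $M_K$ refutes $K$ by Lemma~\ref{lem:truth}, and therefore refutes $H$.

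It remains to derive the rules of $\HE^+$ in $\HE$. Those that change only $x$ are rules of $\HE$. If a component is created, weaken it by $\Gamma_x^g$, turn it into a second copy of $x$ by $(R)$, and contract. For a left rule acting on another component $y$, weakening and $(L)$ give $G\hh x\hh F,\Gamma_y\seq\Delta_y$. Then $(s5')$ gives $G\hh x\hh F\seq{}\hh y$. Weaken $F\seq{}$ to $x$ and contract. \qed
\end{proof}

Together with Theorem~\ref{th:sound}, this shows that $\HE^+$ is sound and complete and that Corollary~\ref{cor:cut} is effective.

\begin{remark}
Suppose the root is ${}\seq C$, with $C\in\caL$ of length $n$. A $\Bet$ formula then reaches a left side only when a component $\sigma(\bigcirc(B/A))$ is created. So, as observed in~\cite{COP}, each left side contains at most one. It follows that only $O(n^2)$ different components can be created, and branches have $O(n^3)$ steps.
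\end{remark}

\subsection*{Small countermodels}

From now on all formulas belong to $\caL$.

\begin{theorem}\label{th:small}
Let $C\in\caL$ have $m$ global subformulas. If $C$ is not valid, then it has a countermodel with at most $(m+1)^2$ worlds.
\end{theorem}
\begin{proof}
Let $C$ be false at a world $w$ of $M$. Let $X$ consist of $w$ and one \emph{witness} for each global subformula of $C$ that is false in $M$. A witness for $\Box B$ is a world where $B$ is false. A witness for $\bigcirc(B/A)$ is a world of $\best_M(A)$ where $B$ is false.

Obtain $Y$ from $X$ by adding, for each $x\in X$ and each subformula $\bigcirc(B/A)$ of $C$, one $A$-world better than $x$, if there is any. Then $|Y|\le(m+1)^2$. Let $N$ be the restriction of $M$ to $Y$, with a loop $y\succ y$ added at every $y\in Y\setminus X$.

We show by induction that each subformula of $C$ has the same truth value in $N$ as in $M$ at every world of $Y$. Atoms and Boolean formulas are immediate. A true $\Box B$ stays true, and a false one keeps its witness. For $\bigcirc(B/A)$, the induction hypothesis for $A$ gives
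\begin{equation}\label{eq:best}
\best_N(A)=\best_M(A)\cap X .
\end{equation}
Indeed, an $A$-world in $Y\setminus X$ is not best in $N$, because of its loop. A world $x\in X$ has received no new better worlds, and if it had a better $A$-world in $M$, then it has one in $Y$. By~(\ref{eq:best}) and the induction hypothesis for $B$, a true $\bigcirc(B/A)$ stays true, and a false one keeps its witness.

Hence $C$ is false at $w$ in $N$. \qed
\end{proof}

\begin{corollary}
Validity of formulas of $\E$ is co-NP-complete.
\end{corollary}
\begin{proof}
To certify that $C$ is not valid, guess a model with at most $(m+1)^2$ worlds over the atoms of $C$. Evaluating the subformulas of $C$ at all worlds, from the inside out, takes polynomial time. Hardness is inherited from classical propositional logic. \qed
\end{proof}

\begin{remark}
Loops are allowed in~\cite{COP}, whereas in~\cite{Roz} the relation $\succ$ is asymmetric. To meet that convention, replace $N$ by the model on $Y\times\mathbb{Z}_3$ in which $(x,i)$ has the atoms of $x$, and $(y,j)\succ(x,i)$ iff $y\succ x$ in $N$ and $j=i+1$. This relation is asymmetric. The worlds better than $(x,i)$ project onto those better than $x$, so by induction $(x,i)$ and $x$ satisfy the same formulas.
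\end{remark}

We close with an example showing that Theorem~\ref{th:small} is optimal up to a constant factor.

\medskip\noindent
\textbf{A grid of exceptions.}
Fix $k\ge1$ and atoms $q,p_0,\dots,p_k,r_0,\dots,r_k$. For $1\le i\le k$ put $C_i=p_i\wedge\neg p_{i-1}$ and $D_i=r_i\wedge\neg r_{i-1}$. Let $\Phi_k$ be the conjunction, over these $i$, of
\[
\Box(p_{i-1}\to p_i),\quad \Box(r_{i-1}\to r_i),\quad \bigcirc(\neg q/q\vee C_i),\quad \neg{\bigcirc}(\neg q/q\vee\neg D_i).
\]
It has $O(k)$ symbols and $m=4k$ global subformulas. It is true in the model with worlds $x_j$ and $y_{ij}$ $(1\le i,j\le k)$, where $V(x_j)=\{q\}$, $V(y_{ij})=\{p_i,\dots,p_k,r_j,\dots,r_k\}$, and the only comparisons are $y_{ij}\succ x_j$.

Now take any model of $\Phi_k$. The boxed conjuncts make the $C_i$ pairwise incompatible, and likewise the $D_j$. For each $j$, some $q$-world $x_j$ is best for $q\vee\neg D_j$. Being a $q$-world, it is not best for any $q\vee C_i$, so some $y_{ij}\succ x_j$ satisfies $q\vee C_i$. By the choice of $x_j$, the world $y_{ij}$ falsifies $q\vee\neg D_j$, and hence satisfies $C_i\wedge D_j$. The worlds $y_{ij}$ are therefore distinct. Thus $\neg\Phi_k$ is not valid, and each of its countermodels has at least $k^2=m^2/16$ worlds.

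\end{document}
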